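# THE PRICE OF AN EDGE BUDGET IN CORRELATED POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy gradient with a Bayesian network policy is known to be near-optimal when a cooperative game approximately splits into subteams. It has been unclear whether a cleverer network with the same budget could succeed without such a split. We determine the best worst-case loss over all networks, for every weighted pattern of interactions. For pairwise interactions among $N$ agents, any network with $k$ parents per agent is matched, within a factor of two, by a hierarchy of subteams with $O(k\log N)$ parents. When interactions have bounded degree, linearly many edges suffice for near-optimality if and only if small disjoint subteams do. Both results follow from a lower bound that holds for every directed acyclic graph under uniform initialization. At the cost of a logarithmic factor, the obstruction persists as a strict local maximum in games with two actions per agent.

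## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning (MARL), agents that act independently can settle on poor equilibria. A Bayesian network (BN) policy lets each agent observe the actions of its parents in a directed acyclic graph (DAG). A complete DAG removes the poor equilibria but needs exponentially large policies, so the designer has to work within a budget of edges.

Chen et al. (2026) spend this budget on disjoint, fully connected *subteams*. They bound the suboptimality of regularized policy gradient by the error of decomposing the game along the subteams, and they choose the subteams heuristically from pairwise dependency scores. This leaves the underlying design question open: *given the dependency scores and the budget, how well can the best DAG do?* Subteams are a very restricted choice. A DAG of the same sparsity can contain every edge of a sparse interaction graph and can relay information across the whole team. One could hope that such a DAG makes decomposability unnecessary.

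We show that it does not, once subteams are allowed to be nested. We prove the following.

- As a warm-up, we analyze *hierarchies*, in which each agent observes all of its ancestors in a forest. The loss of policy gradient is controlled by the weight of the interactions that the hierarchy cuts. The rate is polynomial in the size of the policy (Theorem 1).
- Our main result is a converse for every DAG (Theorem 2). It shows that hierarchies are optimal among all DAGs, up to a logarithmic factor in the in-degree and a factor of two in the loss for pairwise interactions (Theorem 3). For interactions of bounded degree, disjoint subteams already suffice, with an overhead independent of the number of agents (Theorem 4).
- The converse uses uniform initialization and large action sets. We remove both, at the cost of a logarithmic factor, by constructing strict local maxima with binary actions (Theorem 5). On grids and expanders, both lower bounds are tight up to constants.

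## 2 RELATED WORK

**Optimality of BN policies.** Chen & Zhang (2023) prove convergence to equilibria on general DAGs and optimality on complete ones. Ding et al. (2025) give a sufficient condition, relating the DAG to a coordination graph (Guestrin et al., 2002), for policy iteration to be optimal. Solubility of influence diagrams plays a similar role (Lauritzen & Nilsson, 2001). These conditions concern exact optimality and do not quantify the loss when the budget is too small to meet them.

**Guarantees for subteams.** Chen et al. (2026) is the closest work, and we use their algorithm and their additive notion of decomposition. Wang et al. (2026) bound the regret of exact planning within subteams by a cut weight. Both give upper bounds for a given partition. Neither gives a lower bound over all networks.

**Symmetry and local coordination.** The idea that agents without common names for their actions must play symmetrically goes back to Crawford & Haller (1990). Hutchcroft et al. (2026) show that symmetric agents who communicate within a bounded radius can nearly agree exactly on hyperfinite graphs. Peretz & Kraizberg (2026) sharpen their bounds. Our Corollary 1 has the same dividing line, but a BN has no bounded radius: copying along a spanning tree solves their game with one parent per agent. A different obstruction is therefore needed. Symmetric mixed solutions can be unstable (Emmons et al., 2022), which motivates Section 6.

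**Graph-theoretic tools.** We use the path description of elimination (Rose et al., 1976), nested dissection (George, 1973; Bodlaender et al., 1995), and a variant of well-linked sets (Chekuri et al., 2005).

## 3 PRELIMINARIES

A cooperative Markov game (MG) has agents $\mathcal N=\{1,\dots,N\}$, finite sets of states $\mathcal S$ and actions $\mathcal A^i$, transitions $P$, a reward $r\in[0,R]$, and a discount $\gamma<1$. Its initial distribution $\mu$ has full support. We write $V_\pi,Q_\pi$ for the value functions and $d^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$. Let $M=\sup_{\pi,\pi'}\|d^\pi/d^{\pi'}\|_\infty$. We measure suboptimality per step:
$$\mathrm{loss}(\pi):=(1-\gamma)\big(V_*(\mu)-V_\pi(\mu)\big).$$

In a DAG $G$ on $\mathcal N$, agent $i$ has parents $\mathcal P^i$, and $\mathcal P^i_+=\mathcal P^i\cup\{i\}$. A BN policy is $\pi(a|s)=\prod_i\pi^i(a^i|s,a^{\mathcal P^i})$, and we call $a^{\mathcal P^i}$ the *context* of $i$. For $U\subseteq\mathcal N$, let $Q_\pi(s,a^U)$ be the conditional mean of $Q_\pi(s,\cdot)$ under $\pi$ given $a^U$. The local advantage is $A^i_\pi(s,a)=Q_\pi(s,a^{\mathcal P^i_+})-Q_\pi(s,a^{\mathcal P^i})$.

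The algorithm uses tabular softmax policies, $\pi^i_\theta(a^i|s,x)\propto\exp\theta^i(s,x,a^i)$, and a log barrier with weights $\omega_i>0$:
$$L_\lambda(\theta)=V_{\pi_\theta}(\mu)-\lambda\sum_i\omega_i\,\mathbb E_{(s,x)\sim\mathrm{Unif}}\,\mathrm{KL}\big(\mathrm{Unif},\pi^i_\theta(\cdot|s,x)\big),$$
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\nabla L_\lambda(\theta_t).\tag{1}$$
For $\omega\equiv1$ this is the algorithm of Chen et al. (2026). The next definition formalizes dependency scores.

**Definition 1** (Profile). *A* profile *$w$ is a family of sets $e\subseteq\mathcal N$ with $|e|\ge2$, called* interactions, *together with weights $w_e>0$. Its* rank *$\rho$ is the largest size of an interaction. An MG* has profile $w$ *if*
$$r(s,a)=\sum_e r^e(s,a^e),\qquad P(s'|s,a)=\sum_eP^e(s'|s,a^e)$$
*for real-valued functions $r^e,P^e$, where $e$ ranges over interactions and singletons, and every interaction satisfies, for all $s,x,y$,*
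$$|r^e(s,x)-r^e(s,y)|+\frac{\gamma R}{1-\gamma}\sum_{s'}|P^e(s'|s,x)-P^e(s'|s,y)|\le w_e .$$

In such a game $Q_\pi=\sum_eQ^e_\pi$, where $Q^e_\pi=r^e+\gamma P^eV_\pi$. For each interaction $e$ and state $s$, the values of $Q^e_\pi(s,\cdot)$ lie in an interval of length $w_e$.

As in Chen et al. (2026), a *subteam* of $G$ is a set of pairwise adjacent agents. Let $\mathrm{cut}(G)$ be the total weight of the interactions that are not subteams of $G$.

**Definition 2** (Three classes of DAGs). *A DAG is* perfect *if every $\mathcal P^i$ is a subteam. It is a* hierarchy *if, for some rooted forest on $\mathcal N$, every $\mathcal P^i$ is the set of proper ancestors of $i$. It is a* partition *if, in addition, the forest has no branching.*

Each class contains the next, and partitions are the DAGs studied by Chen et al. (2026).

**Shorthand notations.** $\mathrm{Hier}_k$ and $\mathrm{Part}_k$ are the least cut of a hierarchy and of a partition with in-degree at most $k$. $\mathrm{Perf}(G)$ is the least cut of a perfect DAG obtained from $G$ by deleting edges. We set $J=\lfloor\log_2N\rfloor+1$. "Earlier" and "later" refer to a fixed topological order.

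## 4 WARM-UP: POLICY GRADIENT ON HIERARCHIES

In a hierarchy $G$, let $\nu(e)$ count the members of $e$ that have no proper descendant in $e$. Then $e$ is a subteam exactly when $\nu(e)=1$. Define
$$\mathrm{bias}(G):=\sum_{e:\,\nu(e)\ge2}\nu(e)\,w_e\;\le\;\rho\cdot\mathrm{cut}(G).$$
The first lemma extends the advantage decomposition for complete DAGs (Kuba et al., 2022).

**Lemma 1** (Proof in A.1). *For a full-support BN policy on a hierarchy $G$, and all $s,a$,*
$$Q_\pi(s,a)-V_\pi(s)\le\sum_iA^i_\pi(s,a)+\mathrm{bias}(G).$$

**Theorem 1** (Proof in A.2). *Let $G$ be a hierarchy with $K$ leaves and in-degree at most $k$, and let $\Lambda=\max_i|\mathcal A^{\mathcal P^i_+}|$. Let $\omega_i$ be the number of leaves in the subtree of $i$. For $0<\epsilon\le R$, run (1) with $\lambda=\frac{\epsilon}{(1-\gamma)KM}$ and $\eta=\frac{(1-\gamma)^2}{2R}$. In every MG with profile $w$,*
$$\min_{t<T}\mathrm{loss}(\pi_{\theta_t})\le\epsilon+\mathrm{bias}(G)\qquad\text{whenever}\qquad T\ge\frac{4(k+1)R^2K^2M^2|\mathcal S|^2\Lambda^2}{(1-\gamma)\epsilon^2}.$$

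For a partition, $\omega\equiv1$. Treating the decomposition error as one interaction $e=\mathcal N$, which has $\nu(e)=K$, recovers the bias in Theorem 2 of Chen et al. (2026). Their rate involves the size of the joint action space, whereas ours involves only the largest local table. Their proof also applies their inequality (9), derived for actions of nonnegative advantage, to all parent actions. Our argument does not need that step.

## 5 A CONVERSE FOR EVERY BAYESIAN NETWORK

We construct a single game that is hard for all DAGs at once. In it, many overlapping groups of agents must each agree on an arbitrary convention.

**Definition 3** (Convention game). *Fix a profile $w$, an integer $q$, and a family $\mathcal C$ of* groups *$C\subseteq\mathcal N$ with $|C|\ge2$. There is one state. Agent $i$ chooses a label $a^i_C\in\mathbb Z_q$ for every group $C\ni i$. An interaction $e$ is* met *if, for every group $C$, all members of $e\cap C$ choose the same $C$-label. The reward is the total weight of the met interactions.*

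This game has profile $w$. Choosing all labels equal to zero meets every interaction, so the loss is the expected unmet weight. A *shift* adds the same element of $\mathbb Z_q$ to all the labels of one group. A policy is *symmetric* if its joint action distribution is invariant under all shifts.

**Lemma 2** (Proof in A.3). *In a convention game, every iterate of (1) is symmetric, for every DAG and all hyperparameters. Under any symmetric BN policy, if $u,v\in C$, $u$ is earlier than $v$, and $v$ has no parent in $C$, then $\Pr(a^u_C=a^v_C)=1/q$.*

**Theorem 2** (Proof in A.4). *Consider the convention game in which every set of at least two agents is a group. For every DAG $G$, every symmetric BN policy on $G$ satisfies*
$$\mathrm{loss}(\pi)\ge(1-2^N/q)\,\mathrm{Perf}(G).$$
*Conversely, some symmetric BN policy on $G$ has loss at most $\mathrm{Perf}(G)$.*

As $q\to\infty$, a network is therefore worth exactly as much as its best perfect subnetwork. The remaining edges contribute nothing, whatever they relay. The game does not depend on $G$, so the bound also applies when the DAG is chosen after seeing the game. It covers any learning rule that keeps the policy symmetric.

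We can now answer the design question. The best guarantee available with $k$ parents per agent is
$$\mathrm{Opt}_k:=\min_{G:\ \text{in-degree}\le k}\ \ \sup_{\text{MGs with profile }w}\ \ \inf_{\lambda,\omega,\eta,t}\ \mathrm{loss}(\pi_{\theta_t}).$$

**Theorem 3** (Proof in A.5). *For every profile and every $k\ge0$,*
$$\mathrm{Hier}_{(k+1)J}\ \le\ \mathrm{Opt}_k\ \le\ \rho\cdot\mathrm{Hier}_k .$$

By Theorem 1, some hierarchy with at most $(k+1)J$ parents per agent therefore guarantees asymptotic loss at most $\rho\cdot\mathrm{Opt}_k$. For fixed $k$ and bounded action sets, its policy tables have size polynomial in $N$. Choosing the network thus reduces to a cut problem on the dependency scores.

For sparse interactions no nesting is needed, and the logarithm disappears. Say that a profile has *degree* $\Delta\ge1$ if each agent shares interactions with at most $\Delta$ others, and the interactions containing it weigh at most $1$ in total.

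**Theorem 4** (Proof in A.6). *Let $w$ have degree $\Delta$, and let $m\ge1$ be an integer. There is a convention game, with action sets bounded in terms of $\Delta$ and $m$ only, in which every symmetric BN policy on every DAG with at most $bN$ edges, $b\ge1$, satisfies*
$$\mathrm{loss}(\pi)\ge\mathrm{Part}_{\Delta m}-4N\sqrt{b/m}.$$

Call a DAG *$\epsilon$-good* for $w$ if, in every MG with profile $w$, some choice of hyperparameters gives an iterate of (1) with loss at most $\epsilon N$.

**Corollary 1.** *For a family of profiles of degree $\Delta$, the following are equivalent.*

*(i) For every $\epsilon>0$ there is $b$ such that each profile has an $\epsilon$-good DAG with at most $bN$ edges.*

*(ii) For every $\epsilon>0$ there is $k$ such that each profile has an $\epsilon$-good partition of in-degree at most $k$.*

*(iii) The family is hyperfinite: for every $\epsilon>0$ there is $k$ such that each profile has $\mathrm{Part}_k\le\epsilon N$.*

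Indeed, Theorem 4 with $m=\lceil16b/\epsilon^2\rceil$ turns (i) into $\mathrm{Part}_{\Delta m}\le2\epsilon N$, which gives (iii). Theorem 1 with $\rho\le\Delta+1$ turns (iii) into (ii), and (ii) implies (i). Approximate decomposability into subteams is thus a necessary condition as well as a sufficient one.

**Proof sketch.** The converse has three steps. *1) Agreement needs a single leader:* by Lemma 2, an agent who observes no member of a group picks that group's label uniformly. *2) Met paths force edges:* suppose that $u$ and $v$ are joined by a path of met interactions through later agents. The path is itself a group, and its first two members $u,v$ agree. Barring luck, they are adjacent in $G$. *3) The forced edges form a perfect DAG:* this DAG is random, but it lies inside $G$ and has every met interaction as a subteam. Nested dissection turns it into a hierarchy. Under bounded degree, we instead cut it into small pieces.

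## 6 LOWER BOUNDS WITHOUT SYMMETRY

Section 5 uses exact gradients and $\theta_0=0$, as does the guarantee of Chen et al. (2026). Noise could break the symmetry, and the action sets are very large. We now give a lower bound that depends on neither feature.

### 6.1 STRICT LOCAL MAXIMA WITH BINARY ACTIONS

In this section exploration is enforced by a floor instead of a barrier, as in Leonardos et al. (2022). Let $\Pi_\xi$ be the set of BN policies whose conditional probabilities are all at least $\xi>0$. At a first-order stationary point of $V_\pi(\mu)$ over $\Pi_\xi$, every agent best-responds in every context, up to the floor. This is the trembling-hand requirement of Selten (1975). On hierarchies, all such points are good.

**Proposition 1** (Proof in A.7). *On a hierarchy $G$, every stationary point over $\Pi_\xi$ has loss at most $\mathrm{bias}(G)+\frac{\xi R}{1-\gamma}\sum_i|\mathcal A^i|$.*

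A profile of rank two is a weighted graph. For $U\subseteq\mathcal N$, let $\mathrm{sep}_\kappa(U)$ be the least weight of edges whose deletion, together with at most $\kappa$ agents, leaves no component of more than $|U|/2$ agents in the graph induced on $U$.

**Theorem 5** (Proof in A.9). *Let $w$ have rank two, and let $G$ be any DAG of in-degree at most $k$, where $k\ge1$. There is a one-state game with profile $w$ and binary actions in which, for all sufficiently small $\xi$, the value has a strict local maximum $\pi\in\Pi_\xi$ with*
$$\mathrm{loss}(\pi)\ \ge\ \frac14\max_{U_1,U_2,\dots\text{ disjoint}}\sum_j\mathrm{sep}_{2k}(U_j)\ \ge\ \frac{\mathrm{Hier}_{2kJ}}{4J}.$$
*This maximum attracts projected gradient ascent from a neighborhood and persists under small perturbations of the reward.*

The difficulty is that one deviation can start a cascade of best responses that carries the whole team to the optimum. We prevent this by making the optimum depend on many early agents, whom no cascade among the later agents can reach. The next lemma finds such agents in every order.

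**Lemma 3** (Proof in A.8). *Let $U$ be ordered, let $\kappa\ge1$, and suppose $\tau:=\mathrm{sep}_\kappa(U)/3>0$. Then $U$ splits into a prefix $U^-$ and a suffix $U^+$, and there are numbers $0\le\alpha_{ij}\le w_{ij}$ for $i\in U^-$, $j\in U^+$, with total $\tau$, such that*
$$\sum_j\alpha_{ij}\le\tau/\kappa\quad(i\in U^-),\qquad w(\partial Y)\ge\min\{\alpha(Y),\tau-\alpha(Y)\}\quad(Y\subseteq U^+).$$
*Here $w_{ij}=0$ for non-edges, $\partial Y$ is the set of edges between $Y$ and $U^+\setminus Y$, and $\alpha(Y)=\sum_{i\in U^-,\,j\in Y}\alpha_{ij}$.*

In view of Theorem 2, one might expect Proposition 1 to extend to all perfect DAGs. It does not, and extra edges can do harm.

**Proposition 2** (Proof in A.10). *Let $N\ge3$, and let $\{1,N\}$ be the only interaction, with weight $1$. The empty DAG has bias $2$. The line $1\to\dots\to N$ is perfect and has cut $1$. Yet on the line, for every small $\xi$, some binary game with this profile has a local maximum over $\Pi_\xi$ with loss at least $(N-2)/4$.*

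### 6.2 EXAMPLES

Table 1 evaluates the bounds for unit weights. In the last two rows, the lower bound for the best DAG holds both for the iterates of (1) and for strict local maxima with binary actions.

Table 1: Worst-case loss with $k\ge1$ parents per agent (derived in A.11).

| Interaction graph | Range | Best DAG | Best partition |
|---|---|---|---|
| Star | $k\le N/4$ | $0$ | $\Theta(N)$ |
| Square grid | $k\le\sqrt N/8$ | $\Theta(N/k)$ | $\Theta(N/\sqrt k)$ |
| Bounded-degree expander | $k\le cN$, for a small constant $c$ | $\Theta(N)$ | $\Theta(N)$ |

On grids, nesting the subteams reduces the required in-degree to its square root, and no other DAG improves on this. On expanders, a DAG of constant in-degree can contain every interaction edge. Nevertheless, every DAG of sublinear in-degree loses a constant fraction of the total interaction weight.

## 7 CONCLUSION

The worst-case price of an edge budget is the weight of the interactions that must be cut to organize the agents into a hierarchy. For sparse interactions, disjoint subteams suffice. Our results concern tabular policies, exact gradients, and the worst case over games with a given profile, so a particular game may still favor another DAG. Whether the factor $J$ in the loss bound of Theorem 5 can be removed remains open.

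# A PROOFS

We use the performance difference lemma (Kakade & Langford, 2002):
$$V_{\pi'}(\mu)-V_\pi(\mu)=\sum_sd^{\pi'}(s)\,\mathbb E_{a\sim\pi'(\cdot|s)}\big[Q_\pi(s,a)-V_\pi(s)\big].\tag{2}$$

## A.1 PROOF OF LEMMA 1

Fix $s$, $a$ and a term $e$, possibly a singleton. For $U\subseteq\mathcal N$, put
$$\phi(U)=\mathbb E_{\bar a\sim\pi(\cdot|s)}\big[Q^e_\pi(s,\bar a^e)\mid\bar a^U=a^U\big].$$
The contribution of $e$ to $Q_\pi-V_\pi-\sum_iA^i_\pi$ is
$$D_e=Q^e_\pi(s,a^e)-\phi(\emptyset)-\sum_i\big[\phi(\mathcal P^i_+)-\phi(\mathcal P^i)\big].$$
Let $\hat e$ consist of $e$ and all its ancestors. If $i\notin\hat e$, then $\hat e$ contains no descendant of $i$. Hence $\bar a^i$ is independent of $\bar a^e$ given its context, and the $i$-th summand vanishes.

The forest on $\hat e$ has $\nu=\nu(e)$ leaves $\ell_1,\dots,\ell_\nu$. Split it into $\nu$ downward paths, the $j$-th running from some $t_j$ to $\ell_j$, with $t_1$ a root. The sum telescopes along each path, so
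$$D_e=\big[Q^e_\pi(s,a^e)-\phi(\mathcal P^{\ell_1}_+)\big]-\sum_{j\ge2}\big[\phi(\mathcal P^{\ell_j}_+)-\phi(\mathcal P^{t_j})\big].$$
If $\nu=1$, then $e\subseteq\mathcal P^{\ell_1}_+$ and $D_e=0$. Otherwise each of the $\nu$ brackets is at most $w_e$ in absolute value. Summing over $e$ proves the lemma. $\square$

## A.2 PROOF OF THEOREM 1

The outline follows Agarwal et al. (2021).

**Small gradients imply small loss.** Suppose that
$$\|\nabla L_\lambda(\theta)\|_2\le\frac{\lambda}{\sqrt{k+1}\,|\mathcal S|\Lambda}.\tag{3}$$
Write $\pi=\pi_\theta$ and fix $s,a$. Define
$$p_i=\pi(a^{\mathcal P^i_+}|s),\qquad z_i=\frac1{|\mathcal A^{\mathcal P^i_+}|\,p_i},\qquad g_i=\frac{\partial L_\lambda}{\partial\theta^i(s,a^{\mathcal P^i},a^i)}.$$
Let $i^-$ be the agent directly above $i$ in the forest, with $z_{i^-}=1$ if $i$ is a root. By the policy gradient theorem,
$$g_i=d^\pi(s)\,p_iA^i_\pi(s,a)+\frac{\lambda\omega_i}{|\mathcal S||\mathcal A^{\mathcal P^i}|}\Big(\frac1{|\mathcal A^i|}-\pi^i(a^i|s,a^{\mathcal P^i})\Big).$$
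The last term equals $\lambda\omega_ip_i(z_i-z_{i^-})/|\mathcal S|$. By the choice of $\omega$, we have $\sum_i\omega_i(z_i-z_{i^-})=\sum_\ell(z_\ell-1)$, where $\ell$ ranges over the leaves. Dividing by $p_i$ and summing gives
$$d^\pi(s)\sum_iA^i_\pi(s,a)=\sum_i\frac{g_i}{p_i}-\frac\lambda{|\mathcal S|}\sum_\ell z_\ell+\frac{\lambda K}{|\mathcal S|}.$$
Every agent $i$ lies in some $\mathcal P^\ell_+$, and then $1/p_i\le1/p_\ell\le\Lambda z_\ell$. Cauchy–Schwarz and (3) give
$$\sum_i\frac{|g_i|}{p_i}\le\sum_\ell\Lambda z_\ell\sum_{i\in\mathcal P^\ell_+}|g_i|\le\frac\lambda{|\mathcal S|}\sum_\ell z_\ell .$$
Thus $\sum_iA^i_\pi(s,a)\le\lambda K/(|\mathcal S|d^\pi(s))$. By Lemma 1 and (2),
$$\mathrm{loss}(\pi)\le(1-\gamma)\lambda KM+\mathrm{bias}(G)=\epsilon+\mathrm{bias}(G).$$

**Smoothness.** Differentiate along a unit vector $u$, and let $h$ be the log-likelihood of the trajectory up to time $t$. Then $-h''$ is a sum, over times and agents, of the variances of $u^i(s,x,\cdot)$ under $\pi^i(\cdot|s,x)$ at the visited contexts. Hence $0\le-h''\le t+1$. Differentiating the total probability twice gives $\mathbb E[h'^2]=\mathbb E[-h'']$. Since $0\le r_t\le R$,
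$$|(\mathbb Er_t)''|=|\mathbb E[r_t(h'^2+h'')]|\le R(t+1).$$
Summing with weights $\gamma^t$ shows that the value is $R/(1-\gamma)^2$-smooth. The Hessian of the barrier is block diagonal, with blocks of norm at most $\lambda K\le R/(1-\gamma)$. So $L_\lambda$ is $(1/\eta)$-smooth.

**Rate.** Each step increases $L_\lambda$ by at least $\frac\eta2\|\nabla L_\lambda\|_2^2$. Also $L_\lambda(\theta_0)\ge0$ and $L_\lambda\le R/(1-\gamma)$. Therefore
$$\min_{t<T}\|\nabla L_\lambda(\theta_t)\|_2^2\le\frac{4R^2}{(1-\gamma)^3T},$$
which gives (3) for the stated $T$. $\square$

## A.3 PROOF OF LEMMA 2

A shift permutes each action set, and hence permutes the coordinates of $\theta$. It preserves the reward and the barrier, so it preserves $L_\lambda$ and commutes with the gradient step. It fixes $\theta_0=0$, and therefore fixes every $\theta_t$.

For the second claim, let $x$ be a context of $v$ with positive probability. Shifts of $C$ leave $x$ unchanged, because $v$ has no parent in $C$. By symmetry, $a^v_C$ is uniform given $x$. Given $x$, it is also independent of all earlier actions. $\square$

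## A.4 PROOF OF THEOREM 2

Draw a joint action from $\pi$. Call an agent $v$ *lucky* if it is the second member of some group $C$ whose first member $u$ is not a parent of $v$, and $a^u_C=a^v_C$. Such a $v$ has no parent in $C$. By Lemma 2, each group creates a lucky agent with probability at most $1/q$.

A *met path* is a sequence of distinct agents in which consecutive agents share a met interaction. The following holds in any convention game.

> $(*)$ Let $u$ be earlier than $v$. Suppose that a met path joins them, that its interior is later than $v$, and that its vertex set $C$ is a group. If $v$ is not lucky, then $u\to v$ is an edge of $G$.

Indeed, the $C$-label is constant along the path, and $u,v$ are the first two members of $C$.

**Lower bound.** With probability at least $1-2^N/q$, no agent is lucky. On this event, let $F$ have an edge $u\to v$ whenever $u$ is earlier than $v$ and they are joined by a met path whose interior, possibly empty, is later than $v$. By $(*)$, $F\subseteq G$.

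Let $u,u'$ be parents of $v$ in $F$, with $u$ the earlier. Joining their paths at $v$ gives a walk from $u$ to $u'$ whose interior is later than $u'$. The walk contains a path, so $u\to u'$ is in $F$. Thus $F$ is perfect.

Every met interaction is a subteam of $F$. The unmet weight is therefore at least $\mathrm{cut}(F)\ge\mathrm{Perf}(G)$. Taking expectations proves the bound.

**Upper bound.** Let $F$ attain $\mathrm{Perf}(G)$. Apply variable elimination, in reverse order, to the reward terms whose interactions are subteams of $F$. The terms containing the last remaining agent $i$ involve only $i$ and its parents in $F$. Let $i$ play uniformly among the maximizers of their sum, and replace these terms by the maximum. The new term depends only on the parents of $i$, which again form a subteam.

All terms stay invariant under shifts, so the resulting policy is symmetric. It maximizes the sum of the retained terms, so it meets all the retained interactions. $\square$

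## A.5 PROOF OF THEOREM 3

The next two facts are standard. We include proofs in the form that we need.

**Lemma 4.** *For any weighted graph on $\mathcal N$ and any $\kappa\ge1$, there is a hierarchy of in-degree at most $\kappa J$ whose cut is at most $J\max\sum_j\mathrm{sep}_\kappa(U_j)$. The maximum is over families of disjoint sets.*

*Proof.* Start with $U=\mathcal N$, and take agents and edges attaining $\mathrm{sep}_\kappa(U)$. Arrange these agents in a chain, possibly empty. Recurse on the remaining components and place the resulting forests below the chain. Sizes halve, so there are at most $J$ levels, and the sets on one level are disjoint. An edge whose ends are incomparable in the forest was deleted at the step that separated them. $\square$

**Lemma 5.** *Let $F$ be perfect with in-degree at most $k$. From any set $U$ one can delete at most $k+1$ agents so that every remaining component of $F[U]$ has at most $|U|/2$ agents.*

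*Proof.* We may assume that $F[U]$ has a larger component. Take the shortest suffix of $U$ that induces a component $B$ with $|B|>|U|/2$. The first agent $v$ of the suffix lies in $B$, and the components of $B\setminus\{v\}$ have at most $|U|/2$ agents.

Let $u\in U\setminus B$ be adjacent to $B$, so that $u$ is earlier than $v$. Take a shortest path from $u$ to $v$ with interior in $B$. If the interior were nonempty, the latest agent of the path would have both of its path neighbors as parents. They would be adjacent, which would shorten the path. So $u$ is a parent of $v$. Deleting $v$ and its parents therefore suffices, since $|U\setminus B|<|U|/2$. $\square$

Now let $G$ have in-degree at most $k$, and let $F$ attain $\mathrm{Perf}(G)$. By Lemma 5, $\mathrm{sep}_{k+1}$ vanishes identically on the graph of $F$ with unit weights. Lemma 4 gives a hierarchy of in-degree at most $(k+1)J$ in which the ends of every edge of $F$ are adjacent. Every subteam of $F$ is a subteam of this hierarchy, so $\mathrm{Hier}_{(k+1)J}\le\mathrm{Perf}(G)$.

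Lemma 2 and Theorem 2, with $q\to\infty$, give the lower bound on $\mathrm{Opt}_k$. Theorem 1, with $\epsilon\to0$, gives the upper bound. $\square$

## A.6 PROOF OF THEOREM 4

Join two agents if they share an interaction. Let the groups be the vertex sets of paths with between $2$ and $\Delta m+2$ agents. Each agent lies in at most $n_0$ groups, for some $n_0=n_0(\Delta,m)\ge1$. Take $q=mn_0$. Each agent then has at most $q^{n_0}$ actions, and the expected number of lucky agents is at most $N/m$.

Draw a joint action and put $h=\lceil\sqrt{bm}\,\rceil$. *Discard* the lucky agents and the agents with at least $h$ parents. There are at most $bN/h$ of the latter. Each discarded agent forms a block by itself.

Process the other agents from last to first. Maintain the components, under met interactions, of the agents that have been processed but not yet put in a block. As soon as a component has at least $m$ agents, *close* it and make it a block. The components left at the end also become blocks. Every block has at most $1+\Delta(m-1)\le\Delta m$ agents, and at most $N/m$ blocks are closed.

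When a block is closed, *mark* the unprocessed, undiscarded agents that share a met interaction with it. Any two of them are joined by a met path through the block, and this path has at most $\Delta m+2$ agents. By $(*)$, they are adjacent in $G$. The last of them has fewer than $h$ parents, so at most $h$ agents are marked for this block.

Consider a met interaction with no discarded or marked member. None of its members is put in a block before all of them are processed, since otherwise an unprocessed member would be marked. Its members therefore end in the same block. Each discarded or marked agent lies in interactions of total weight at most $1$. Using the blocks as a partition and taking expectations,
$$\mathrm{Part}_{\Delta m}\le\mathrm{loss}(\pi)+\frac Nm+\frac{bN}h+\frac{hN}m\le\mathrm{loss}(\pi)+4N\sqrt{b/m}.\qquad\square$$

## A.7 PROOF OF PROPOSITION 1

Under $\pi\in\Pi_\xi$, every state and context has positive probability. At a stationary point, the mass of $\pi^i(\cdot|s,x)$ above the floor therefore lies on maximizers of $Q_\pi(s,x,\cdot)$. Hence $A^i_\pi\le\xi|\mathcal A^i|R/(1-\gamma)$. Now apply Lemma 1 and (2). $\square$

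## A.8 PROOF OF LEMMA 3

Let $n=|U|$. Call a subset of $U$ *solid* if its induced graph keeps a component of more than $n/2$ agents after any deletion of edges of total weight at most $2\tau$. The set $U$ is solid because $\mathrm{sep}_\kappa(U)>2\tau$, and the empty set is not solid.

Let $U^+$ be the shortest solid suffix, let $v_0$ be its first agent, and let $U^-=U\setminus U^+$. By minimality, there is an edge set $D_0$ of weight at most $2\tau$ whose deletion breaks $U^+\setminus\{v_0\}$ into components of at most $n/2$ agents.

Call $Y\subseteq U^+$ *small* if $|Y|\le n/2$ and $w(\partial Y)\le2\tau$. We need three facts.

(a) If $w(\partial Y)\le2\tau$, then $Y$ or $U^+\setminus Y$ is small.

(b) If $Y$ is small, then $|U^+\setminus Y|>n/2$.

(c) If $Y,Y'$ are small and $w(\partial Y)+w(\partial Y')\le2\tau$, then $Y\cup Y'$ and $Y\cap Y'$ are small.

Fact (a) is immediate. For (b), the large component that survives the deletion of $\partial Y$ cannot fit inside $Y$, so it avoids $Y$. For (c), delete $\partial Y\cup\partial Y'$. The large component avoids both sets, and the boundaries of their union and intersection lie among the deleted edges.

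Choose $\alpha$ to maximize $\alpha(U^+)$ subject to
$$0\le\alpha_{ij}\le w_{ij},\qquad\sum_j\alpha_{ij}\le\tau/\kappa,\qquad\alpha(U^+)\le\tau,\qquad\alpha(Y)\le w(\partial Y)\ \text{ for small }Y.$$
If $\alpha(U^+)=\tau$, the lemma follows from (a). Suppose instead that $\alpha(U^+)<\tau$.

Call a small set *tight* if $\alpha(Y)=w(\partial Y)$. The empty set is tight. If $Y,Y'$ are tight, then (c) applies. Submodularity of cuts gives
$$\alpha(Y\cup Y')+\alpha(Y\cap Y')=w(\partial Y)+w(\partial Y')\ge w(\partial(Y\cup Y'))+w(\partial(Y\cap Y')),$$
so $Y\cup Y'$ is tight. Hence the union $Y^*$ of all tight sets is tight.

Let $Z$ be the set of $i\in U^-$ with $\sum_j\alpha_{ij}=\tau/\kappa$. Then $|Z|\le\kappa-1$. Put $B=U^+\setminus Y^*$. For $i\in U^-\setminus Z$ and $j\in B$ we have $\alpha_{ij}=w_{ij}$, since otherwise $\alpha_{ij}$ could be increased. The edges from $B$ to $Y^*\cup(U^-\setminus Z)$ therefore weigh at most $\alpha(Y^*)+\alpha(B)<\tau$.

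Delete these edges, the edges $D_0$, and the agents $Z\cup\{v_0\}$. Each remaining component lies either in $B\setminus\{v_0\}$ or in $U\setminus B$. In the first case it has at most $n/2$ agents by the choice of $D_0$. In the second case the same holds by (b). So $\mathrm{sep}_\kappa(U)<3\tau$, a contradiction. $\square$

## A.9 PROOF OF THEOREM 5

The second inequality is Lemma 4. For the first, we begin with one set $U$ such that $\tau=\mathrm{sep}_{2k}(U)/3>0$, and with the DAG induced on $U$.

**The game.** Apply Lemma 3 with $\kappa=2k$ and the topological order. For actions in $\{0,1\}$ and small numbers $\delta_v>0$, define
$$f(a)=-\sum_{\{j,j'\}\subseteq U^+}w_{jj'}\mathbf 1[a^j\ne a^{j'}]+\sum_{i\in U^-,\,j\in U^+}\alpha_{ij}\big(a^i-\mathbf 1[a^i\ne a^j]\big)-\sum_{v\in U}\delta_va^v .$$
After adding a constant to make it nonnegative, this reward has profile $w$.

Let $X\subseteq U^-$ and $Y\subseteq U^+$ be the sets of agents playing $1$. Write $\alpha(X,Y)=\sum_{i\in X,j\in Y}\alpha_{ij}$ and $\delta(X)=\sum_{v\in X}\delta_v$. Then
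$$f(X,Y)=2\alpha(X,Y)-\alpha(Y)-w(\partial Y)-\delta(X\cup Y).$$
The all-ones action earns $\tau-\delta(U)$. If $|X|\le k$, then $\alpha(X,Y)\le\min\{\alpha(Y),\tau/2\}$, so
$$2\alpha(X,Y)-\alpha(Y)\le\min\{\alpha(Y),\tau-\alpha(Y)\}\le w(\partial Y).$$
Therefore
$$f(X,\emptyset)=-\delta(X)\ \text{ for all }X,\qquad f(X,Y)\le-\delta(X\cup Y)\ \text{ if }|X|\le k.\tag{4}$$

**The policy.** The set $\Pi_\xi$ is a box. Each of its vertices is a deterministic *rule* whose outputs are flipped independently with probability $\xi$. Call a context *clean* if no parent in $U^+$ plays $1$. All contexts of agents in $U^-$ are clean. Among the rules that prescribe $0$ in every clean context, choose one of largest expected reward.

With no flips everyone plays $0$, so the expected reward tends to $0$ as $\xi\to0$. We show that, for small $\xi$, the prescribed action is strictly better in every context.

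**Contexts that are not clean.** Here the prescribed action is weakly better by the choice of the rule, so it suffices to exclude ties. Consider two rules that differ only at a context $x$ of agent $i$. The difference of their expected rewards is a polynomial in $\xi$ and is affine in $\delta$. The coefficient of $\delta_i$ is $\pm(1-2\xi)\Pr(x)$, which is nonzero at $\xi=1/4$.

Choose $\delta$ outside the finitely many hyperplanes on which one of these differences vanishes at $\xi=1/4$. Each difference is then a nonzero polynomial in $\xi$, so it is nonzero for all small $\xi>0$.

**Clean contexts.** Let $x$ be a clean context of $i$, and let $X\subseteq U^-$ be the set of parents playing $1$. Then $|X|\le k$. Agents in $U^-$ play $1$ only when flipped, so $\Pr(x)\le\xi^{|X|}$.

Let $\Omega$ be the event that the flipped agents other than $i$ are exactly those in $X$. On $\Omega$, all agents of $U^+$ earlier than $i$ play $0$, by induction along the order. So $\Omega$ produces the context $x$, and $\Pr(\Omega\mid x)\ge(1-\xi)^N$.

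Compare the two actions of $i$, keeping the other flips fixed. On $\Omega$:

- Playing $0$ leads to $(X,\emptyset)$.
- Playing $1$ leads to $(X\cup\{i\},\emptyset)$ if $i\in U^-$.
- Playing $1$ leads to $(X,Y)$ for some $Y\ni i$ if $i\in U^+$.

By (4), playing $1$ loses at least $\delta_i$ on $\Omega$. Since $f$ is bounded and $\Pr(\Omega\mid x)\to1$, playing $0$ is strictly better for small $\xi$. This holds uniformly over the finitely many rules and contexts.

**Several sets.** Take disjoint sets $U_j$ attaining the maximum in the theorem, omit those with $\mathrm{sep}_{2k}(U_j)=0$, and add their games. Give each remaining agent $v$ the reward $-a^v$ and the rule that always prescribes $0$. Let each agent of $U_j$ follow the rule above and ignore its parents outside $U_j$.

The sets then act independently, and no action affects another set. Each comparison between two actions is therefore the same as in isolation, and it remains strict.

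The derivative of the value with respect to $\pi^i(1|x)$ is a positive multiple of $Q_\pi(x,1)-Q_\pi(x,0)$. So at this vertex every partial derivative is nonzero and points out of the box. These signs persist in a neighborhood and under small changes of the reward. This proves strict local maximality, attraction and persistence.

Finally, as $\xi\to0$, the loss is at least $\sum_j\big(\mathrm{sep}_{2k}(U_j)/3-\delta(U_j)\big)-o(1)$. Taking $\delta$ small gives the factor $1/4$. $\square$

## A.10 PROOF OF PROPOSITION 2

Let agent $1$ play uniformly, and let every other agent copy its parent with probability $1-\xi$. Up to an additive constant, take
$$r(a)=\mathbf 1[a^1=a^N]+\tfrac12\sum_{i=2}^{N-1}\mathbf 1[a^i\equiv i\bmod2]+\beta a^1,$$
where $\beta$ is chosen to make agent $1$ indifferent. Every action is marginally uniform, so the loss is at least $(N-2)/4$.

Given either context of an agent $i\ge2$, the probability that all other agents copy correctly is at least $1-N\xi$. On this event, failing to copy reverses the actions of $i,\dots,N$. This loses $1$ from the first term. It gains at most $1/2$ from the sum, because the parities alternate. So copying is strictly better for small $\xi$.

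All partial derivatives except that of agent $1$ thus point strictly out of the box, throughout a neighborhood. With those coordinates fixed, the value does not depend on the policy of agent $1$. The policy is therefore a local maximum. $\square$

## A.11 DERIVATION OF TABLE 1

A partition $G$ has $\mathrm{Perf}(G)=\mathrm{cut}(G)$. By Theorems 1 and 2, the last column is $\Theta(\mathrm{Part}_k)$. For a general DAG of in-degree at most $k$, Lemma 5 gives $\mathrm{Perf}(G)\ge\sum_j\mathrm{sep}_{2k}(U_j)$ for any disjoint sets $U_j$. A lower bound on this sum therefore serves for both Theorem 2 and Theorem 5.

**Star.** The star rooted at its center is a hierarchy with cut $0$. A partition cuts at least $N-1-k$ edges.

**Grid.** Divide the grid into blocks of side at most $m=\max\{1,\lfloor k/4\rfloor\}$, cutting at most $2N/m$ edges. Recursively removing the middle row and column of each block gives a hierarchy of in-degree at most $k$ that cuts no further edge. This gives the upper bound $O(N/k)$.

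In a block of side $8k$, deleting fewer than $4k$ agents and edges in total leaves more than half of the rows, and some column, intact. Hence the block has $\mathrm{sep}_{2k}\ge2k$. There are $\Omega(N/k^2)$ disjoint such blocks, which gives the lower bound $\Omega(N/k)$.

A set of $p\le k+1$ agents meets at least $\sqrt p$ rows or at least $\sqrt p$ columns, and fills none. It therefore has at least $p/\sqrt{k+1}$ boundary edges. So $\mathrm{Part}_k\ge N/(2\sqrt{k+1})$, and square blocks attain this order.

**Expander.** Let the degrees be at most $\Delta$, and let every set of $p\le N/2$ agents have at least $hp$ boundary edges. Suppose that deleting agents $Z$ and edges $D$ leaves components of at most $N/2$ agents. Summing their boundaries gives $h(N-|Z|)\le2|D|+\Delta|Z|$. Hence $\mathrm{sep}_{2k}(\mathcal N)\ge hN/2-(h+\Delta)k$, which is $\Omega(N)$ for $k\le\frac{hN}{4(h+\Delta)}$. The empty DAG gives the matching upper bound. $\square$
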